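\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\allowdisplaybreaks[4]

\begin{document}

\title{On Static Output Feedback Control of Discrete-Time Antilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with static output feedback for discrete-time
antilinear systems with $n$ states, $m$ inputs and $p$ outputs. When the state
is measured, normal feedback, which does not use the conjugate of the
measurement, is known to be enough for stabilization and for linear quadratic
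regulation. We ask whether it is still enough when only an output is measured.
Firstly, we show that a generic antilinear system is stabilizable by normal
output feedback if and only if $n\leq mp$, whereas feedback that also uses the
conjugate assigns all poles of a generic antilinear system whenever $n<2mp$.
We then examine the critical case $n=mp$. A generic system is shown to have
finitely many deadbeat gains, and at least as many as there are standard domino
tableaux of the $m\times p$ rectangle. For all $m$ and $p$, this bound is
attained on an open set of systems. Two explicit examples illustrate the
limitations of normal feedback.
\end{abstract}

\section{Introduction}

In an antilinear system, the next state is a linear function of the conjugates
of the present state and input \cite{wdl13,wz17}. Such systems belong to the
class of complex-valued linear systems \cite{zhou17a}, for which there are two
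kinds of static feedback: the normal feedback $u=Kx$ and the full feedback
$u=K_{1}x+K_{2}^{\#}x^{\#}$. In general the conjugate term cannot be omitted,
but discrete-time antilinear systems are an exception. Normal feedback
stabilizes such a system whenever full feedback does \cite{zhou17a}. Moreover,
completing the anti-Riccati approach of \cite{wqls16}, Zhou \cite{zhou17c}
proved that the linear quadratic regulation (LQR) problem of every stabilizable
antilinear system is solved by a normal feedback. Pole assignment
\cite{zhou17b} and extremal solutions of the anti-Riccati equation
\cite{chiang24} have also been studied. These results concern state feedback.
To our knowledge, it has not been asked whether normal feedback remains enough
when only an output is measured.

For ordinary linear systems with $n$ states, $m$ inputs and $p$ outputs, static
output feedback is a classical subject. Over the complex field, a generic
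system is pole assignable if and only if $n\leq mp$, and for $n=mp$ the number
of gains is the degree $d(m,p)$ of a Grassmannian \cite{bb81}. Over the real
field, $n<mp$ is sufficient \cite{wang92,rsw95}, and $n\leq mp$ is necessary
even for generic stabilizability \cite{ba84}. The real critical case $n=mp$ is
irregular. Generic pole assignability holds if $d(m,p)$ is odd \cite{bb81} and
fails if $m$ and $p$ are both even \cite{eg02}. Generic stabilizability fails
for $m=p=2$ (see \cite{ba84}) and, by a recent continuous-time example of Hao
\cite{hao26}, for $\{m,p\}=\{3,4\}$.

These results do not cover antilinear systems. The closed-loop spectrum depends
on both $K$ and $K^{\#}$, so the equations are not complex algebraic, and the
real representation is a nongeneric system with a structured gain. A parameter
count suggests that nothing is lost by omitting the conjugate. Normal feedback
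has $2mp$ real parameters for $n$ real coefficients, and full feedback has $4mp$
for $2n$, so both counts give $n\leq2mp$.

In this paper we show that the count is wrong for normal feedback by a factor of
two. Generic stabilizability, generic deadbeat control and generic solvability
of the output feedback LQR problem are each equivalent to $n\leq mp$, with no
exceptional pair $(m,p)$. Full feedback works generically for all $n<2mp$. In
the critical case $n=mp$, the signed number of deadbeat gains of a generic
system is a characteristic number of the complex Grassmannian, built from a
Pontryagin class. It counts domino tableaux, so it never vanishes. We also prove
that the resulting lower bound on the number of gains is sharp for all $m$
and $p$.

Several tools are borrowed. Compactification of the gains and nondegeneracy are
due to Brockett and Byrnes \cite{bb81}. The scaling that links stabilization to
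deadbeat control is due to Byrnes and Anderson \cite{ba84}, and covering
arguments on real Grassmannians were used by Byrnes \cite{byrnes83}. Below the
critical order we adapt the dependent compensators of Wang \cite{wang92,rsw95}.
The main new work is in the critical case.

\textbf{Notation}: As in \cite{zhou17c}, the superscripts $\#$, $\mathrm{T}$ and
$\mathrm{H}$ stand for conjugation, transposition and conjugate transposition,
and $\jj^{2}=-1$. The map $x\mapsto x^{\#}$ is written $\sigma$, the determinant
of a real-linear map is written $\det_{\R}$, and $e_{i}$ is the $i$th unit
vector. Subspaces and flags are complex unless stated otherwise. Throughout,
$\nu=\lfloor n/2\rfloor$ and $\varepsilon=n-2\nu$.

\section{Output Feedback Stabilization of Antilinear Systems}

\subsection{Antilinear Systems and Their Spectra}

Consider the system
\begin{equation}
x(k+1)=A^{\#}x^{\#}(k)+B^{\#}u^{\#}(k),\qquad y(k)=Cx(k), \label{sys}
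\end{equation}
where $\Sigma=(A,B,C)$ belongs to
$\mathcal{S}=\C^{n\times n}\times\C^{n\times m}\times\C^{p\times n}$ and
$n,m,p\geq1$. A property holds for a \emph{generic} system if it holds outside a
proper real algebraic subset of $\mathcal{S}$. We compare the normal output
feedback
\begin{equation}
u(k)=Ky(k) \label{normal}
\end{equation}
with the full output feedback
\begin{equation}
u(k)=K_{1}y(k)+K_{2}^{\#}y^{\#}(k), \label{full}
\end{equation}
in which $u$ is an arbitrary real-linear function of $y$.

Under (\ref{normal}) we have $x(k+1)=\sigma Fx(k)$ with $F=A+BKC$, and hence
$x(k+2)=F^{\#}Fx(k)$. The closed loop is therefore asymptotically stable if and
only if all roots of
\[
\chi_{K}(s)=\det(sI_{n}-F^{\#}F)
\]
lie in the open unit disc.

\begin{definition}
A real monic polynomial of degree $n$ is admissible if its negative roots have
even multiplicities. A gain $K$ is deadbeat if $\chi_{K}(s)=s^{n}$.
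\end{definition}

It is well known that $\chi_{K}$ is always admissible
\cite[Section 4.6]{hj13}. A deadbeat gain brings every initial state to zero in
at most $n$ steps.

\subsection{Problem Formulation and Solution}

Fix Hermitian matrices $Q>0$ and $R>0$. Let $(x_{i},u_{i})$ be the trajectory of
(\ref{sys}) and (\ref{normal}) with $x_{i}(0)=e_{i}$, and put
\[
J(K)=\sum_{i=1}^{n}\sum_{k=0}^{\infty}
\left(x_{i}^{\mathrm{H}}(k)Qx_{i}(k)+u_{i}^{\mathrm{H}}(k)Ru_{i}(k)\right).
\]
We call the output feedback LQR problem solvable if $J$ attains a finite
minimum. For $C=I_{n}$ this holds for every stabilizable system \cite{zhou17c}.
For output feedback we have the following result. Proofs of the theorems and of
Lemma \ref{lm1} are given in the Appendix.

\begin{theorem}
\label{th1}The following four statements are equivalent:
\begin{enumerate}
\item The output feedback LQR problem is solvable for a generic system
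(\ref{sys}).
\item A generic system (\ref{sys}) is stabilizable by normal output feedback.
\item A generic system (\ref{sys}) has a deadbeat gain.
\item $n\leq mp$.
\end{enumerate}
Moreover, if $n>mp$, then for generic $(A,B,C)$ and all sufficiently large
$t>0$, there is a neighborhood of $(tA,tB,C)$ in which no system is stabilizable
by normal output feedback.
\end{theorem}

\subsection{Nondegenerate Systems}

Let $\mathcal{R}$ be the ring of polynomials $\sum a_{k}z^{k}$, $a_{k}\in\C$,
with the rule $za=a^{\#}z$. This is a skew polynomial ring in the sense of Ore
\cite{ore33}, and its product is the conjugate product of \cite{wz17}. For a
matrix $M=\sum M_{k}z^{k}$ over $\mathcal{R}$ and $\lambda\in\R$, define the
real-linear map $M\langle\lambda\rangle=\sum M_{k}(\lambda\sigma)^{k}$. This
substitution preserves products, and
$M\langle\lambda\rangle\jj=\jj M\langle-\lambda\rangle$. Hence, for square $M$,
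\[
\Det M={\det}_{\R}\,M\langle\lambda\rangle
\]
is a real polynomial in $s=\lambda^{2}$, and $\Det$ is multiplicative. We have
\[
\Det(zI_{n}-F)=(-1)^{n}\det(sI_{n}-F^{\#}F),\qquad
\Det(z^{2}-\mu)=(s-\mu)(s-\mu^{\#}).
\]
In particular $\Det(z-a)=|a|^{2}-s$. By factorization, every admissible
polynomial equals $(-1)^{n}\Det f$ for some $f\in\mathcal{R}$ of degree $n$.

To include infinite gains, consider feedback laws $\Lambda_{y}y+\Lambda_{u}u=0$,
where $\Lambda=[\Lambda_{y},\Lambda_{u}]\in\C^{m\times(p+m)}$ has rank $m$. Put
\begin{equation}
\Pi_{\Lambda}=\begin{bmatrix}zI_{n}-A&-B\\ \Lambda_{y}C&\Lambda_{u}\end{bmatrix},
\qquad\chi_{\Lambda}=(-1)^{n}\Det\Pi_{\Lambda}. \label{pencil}
\end{equation}
If $\Lambda_{u}$ is invertible, a Schur complement gives
\begin{equation}
\chi_{\Lambda}=|\det\Lambda_{u}|^{2}\chi_{K},\qquad
K=-\Lambda_{u}^{-1}\Lambda_{y}. \label{finite}
\end{equation}
By continuity, $\chi_{\Lambda}$ always has degree at most $n$, and its
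coefficient of $s^{n}$ is $|\det\Lambda_{u}|^{2}$. With the normalization
$\Lambda\Lambda^{\mathrm{H}}=I_{m}$, it is a continuous function of
$\ker\Lambda$ on the compact Grassmannian $\Gr$ of $p$-dimensional subspaces of
$\C^{p+m}$.

The polynomial $\chi_{\Lambda}$ can be computed from a factorization of the
system. Suppose that $X\in\mathcal{R}^{n\times m}$ and
$U\in\mathcal{R}^{m\times m}$ satisfy $(zI_{n}-A)X=BU$. Multiplying
$\Pi_{\Lambda}$ on the right by
$\left[\begin{smallmatrix}I&X\\0&U\end{smallmatrix}\right]$ gives
\begin{equation}
(-1)^{n}\chi_{\Lambda}\Det U=\Det(zI_{n}-A)\Det(\Lambda G),\qquad
G=\begin{bmatrix}CX\\U\end{bmatrix}. \label{factor}
\end{equation}

\begin{definition}
System (\ref{sys}) is nondegenerate if $\chi_{\Lambda}$ is a nonzero polynomial
for every $\Lambda$ of rank $m$.
\end{definition}

\begin{lemma}
\label{lm1}Nondegenerate systems have the following properties.
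\begin{enumerate}
\item They form an open set, which contains a generic system if $n\geq mp$.
\item Let $\Sigma_{i}\rightarrow\Sigma$ with $\Sigma$ nondegenerate, and let
$K_{i}$ be a gain for $\Sigma_{i}$. If the closed-loop polynomials
$\chi_{K_{i}}$ have bounded coefficients, then the sequence $K_{i}$ is bounded.
\end{enumerate}
\end{lemma}

\section{Spectrum Assignment for Antilinear Systems}

\subsection{Comparison of Normal and Full Feedback}

\begin{theorem}
\label{th2}For a generic system (\ref{sys}), the following statements hold.
\begin{enumerate}
\item If $n<mp$, every admissible polynomial equals $\chi_{K}$ for some $K$.
\item If $n<2mp$, every real monic polynomial of degree $2n$ is the
characteristic polynomial of the closed loop, regarded as a real system of order
$2n$, under some full output feedback (\ref{full}).
\end{enumerate}
\end{theorem}

Theorems \ref{th1} and \ref{th2} together answer the question raised in the
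Introduction.

\begin{corollary}
\label{coro1}If $mp<n<2mp$, there is a nonempty open set of antilinear systems
that are stabilizable by full output feedback but not by normal output feedback.
\end{corollary}

\subsection{The Critical Case}

\begin{theorem}
\label{th3}Let $n=mp$, let system (\ref{sys}) be nondegenerate, and let $\gamma$
be admissible. Then $\gamma=\chi_{K}$ for some $K$ in each of the following
cases:
\begin{enumerate}
\item $\gamma$ changes sign at most once on the real axis.
\item The degree $d(m,p)$ of $\Gr$ is odd.
\end{enumerate}
In particular, the system has a deadbeat gain.
\end{theorem}

\begin{remark}
The number $d(m,p)$ is odd only when $\min\{m,p\}=1$, or when $\min\{m,p\}=2$
and $\max\{m,p\}+1$ is a power of two \cite{berstein76}. Item 1 holds for all
$m$ and $p$. Subsection \ref{secex2} shows that it becomes false, on an open set
of systems, if two sign changes are allowed.
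\end{remark}

\subsection{The Number of Deadbeat Gains}

For $n=mp$, define
\begin{equation}
\omega(m,p)=2^{\nu}\,\nu!\;\Big/
\prod_{\substack{1\leq i\leq m,\ 1\leq k\leq p\\ i+k\text{ odd}}}(i+k-1).
\label{omega}
\end{equation}
This is the number of standard domino tableaux of the $m\times p$ rectangle,
with its first corner cell set aside if $mp$ is odd (see Appendix A3).

\begin{theorem}
\label{th4}Let $n=mp$.
\begin{enumerate}
\item A generic system (\ref{sys}) has finitely many deadbeat gains. Their
number is at least $\omega(m,p)$ and has the same parity as $\omega(m,p)$.
\item There is a nonempty open set of systems that have exactly $\omega(m,p)$
deadbeat gains.
\end{enumerate}
\end{theorem}

The following table compares this bound with the number $d(m,p)$ of gains for an
ordinary complex linear system.
\[
\begin{array}{c|cccccc}
(m,p)&(2,2)&(2,3)&(2,4)&(3,3)&(3,4)&(4,4)\\ \hline
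d(m,p)&2&5&14&42&462&24024\\
\omega(m,p)&2&3&6&6&30&280
\end{array}
\]

\begin{remark}
Up to sign, $\omega(m,p)$ is a character value of the symmetric group. Levinson
and Purbhoo \cite{lp21} obtained such values as degrees of restrictions of the
real Wronski map. In control terms they count real gains of one particular real
system, while Theorem \ref{th4} counts complex gains of a generic antilinear
system. Our proof of Item 2 starts from an antilinear version of that particular
system, which also underlies \cite{eg02}.
\end{remark}

\section{Illustrative Examples}

\subsection{A System That Needs the Conjugate Output}

The smallest order covered by Corollary \ref{coro1} is $n=3$. Take
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&2&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix}.
\]
With $X=[1,z,z^{2}]^{\mathrm{T}}$, $U=z^{3}-2z$ and
$\Lambda=[a_{1},a_{2},a_{3}]$, identity (\ref{factor}) gives
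\[
\chi_{\Lambda}(s)=|a_{3}|^{2}s(s-2)^{2}-|a_{1}+a_{2}s|^{2},\qquad s\in\R.
\]
Thus the system is nondegenerate and $\chi_{K}(2)\leq0$, so every $\chi_{K}$ has
a root in $[2,\infty)$. By Lemma \ref{lm1}, no sufficiently close system is
stabilizable by normal feedback either.

The first state component $\xi$ satisfies $\xi(k+3)=2\xi(k+1)+u^{\#}(k)$, and
$y=[\xi(k),\xi(k+2)]^{\mathrm{T}}$. Under the full feedback
$u=\operatorname{Im}y_{2}-4\jj\operatorname{Re}(y_{1}-y_{2})$, the real and
imaginary parts of $\xi$ have the characteristic polynomial
\[
\det\begin{bmatrix}\lambda^{3}-2\lambda&-\lambda^{2}\\
4\lambda^{2}-4&\lambda^{3}-2\lambda\end{bmatrix}=\lambda^{6}.
\]
Hence every initial state reaches zero in at most six steps.

\subsection{\label{secex2}A Spectrum That Cannot Be Assigned}

Let $m=p=2$, $n=4$ and
\[
A=\begin{bmatrix}0&I_{2}\\I_{2}&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\I_{2}\end{bmatrix},\quad
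C=\begin{bmatrix}\Omega&I_{2}\end{bmatrix},\quad
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
With $X=[I_{2},zI_{2}]^{\mathrm{T}}$ and $U=(z^{2}-1)I_{2}$, identity
(\ref{factor}) gives
\[
\chi_{\Lambda}=\Det\left(\Lambda_{y}(zI_{2}+\Omega)+\Lambda_{u}(z^{2}-1)\right),
\qquad\chi_{\Lambda}(1)=4|\det\Lambda_{y}|^{2}.
\]

Suppose that $\chi_{\Lambda}=0$. Then $\Lambda_{y}$ and $\Lambda_{u}$ are both
singular, so row operations bring $\Lambda$ to the form
$\left[\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\right]$ with nonzero rows
$a$ and $b$. Choose $v\neq0$ with $av=0$. In a basis containing $v$ the above
matrix is triangular, and we obtain
$\Det\left((bv^{\#})z+b\Omega v\right)=0$, namely, $bv^{\#}=b\Omega v=0$. Since
$v^{\#}$ and $\Omega v$ are nonzero and orthogonal, $b=0$, a contradiction.

The system is therefore nondegenerate. As $\chi_{K}(1)\geq0$, the admissible
polynomial $s^{3}(s-2)$ cannot be assigned. By Lemma \ref{lm1}, the same is true
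for all sufficiently close systems.

\section{Conclusion}

We have determined when a generic discrete-time antilinear system is
stabilizable by static output feedback that ignores the conjugate of the output.
The condition is $n\leq mp$, while full feedback succeeds generically for
$n<2mp$. For $n=mp$, the least number of deadbeat gains that occurs on an open
set of systems is the domino number $\omega(m,p)$. Two questions are not settled
here: whether all admissible polynomials are generically assignable when $n=mp$,
$d(m,p)$ is even and $(m,p)\neq(2,2)$, and whether full feedback can stabilize a
generic system when $n\geq2mp$.

\section*{Appendix}

All sets whose dimensions we count are semialgebraic. \emph{Dimensions and
codimensions are one half of the real ones}, so they take their usual values on
complex vector spaces. We use the standard dimension theory of such sets
\cite{bcr98}, in particular the following facts.
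\begin{itemize}
\item The union of an $a$-dimensional family of sets of codimension at least $b$
has codimension at least $b-a$.
\item A map whose nonempty fibers all have positive dimension lowers the
dimension.
\item Taking preimages under a submersion does not lower the codimension, and
preserves it if the submersion is onto.
\item A semialgebraic set of measure zero lies in a proper real algebraic set.
\end{itemize}

Let $\mathcal{N}$ be the set of $F\in\C^{n\times n}$ for which $\sigma F$ is
nilpotent, so that $K$ is deadbeat if and only if $A+BKC\in\mathcal{N}$. The
kernels of the powers of $\sigma F$ are complex subspaces. Hence
$F\in\mathcal{N}$ if and only if there is a complete flag $(\mathcal{V}_{i})$
with $\sigma F\mathcal{V}_{i}\subset\mathcal{V}_{i-1}$. We call it a \emph{flag
of $F$}. The flags form a family of dimension $\binom{n}{2}$, and each imposes
$\binom{n+1}{2}$ linear conditions on $F$. Therefore
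\begin{equation}
\operatorname{codim}\mathcal{N}\geq n. \label{codim}
\end{equation}

\subsection*{A1: Proof of Lemma \ref{lm1}}

Openness follows from the compactness of $\Gr$. For Item 2, let $\Lambda_{i}$ be
a normalized representative of $K_{i}$, and let $\Lambda$ be any limit point of
this sequence. If $\det\Lambda_{u}=0$, then (\ref{finite}) gives
$\chi_{\Lambda}=0$ for the system $\Sigma$, which is excluded. Hence $K_{i}$ is
bounded.

It remains to prove genericity. Fix $\Lambda$ such that $\Lambda_{u}$ has corank
$r\geq1$. These laws form a subset of $\Gr$ of dimension $mp-r^{2}$. After row
operations and a change of input basis,
\[
\Lambda=\begin{bmatrix}\Lambda_{1}&I_{m-r}&0\\ \Lambda_{2}&0&0\end{bmatrix},
\qquad B=[B_{1},B_{2}],
\]
where $\Lambda_{2}$ has full row rank. The map
$\Sigma\mapsto(A',B',C')=(A-B_{1}\Lambda_{1}C,B_{2},\Lambda_{2}C)$ is a
submersion. If $\chi_{\Lambda}=0$, there is a nonzero polynomial vector
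$\sum(x_{k},u_{k})\lambda^{k}$ with coefficients in $\C^{n}\oplus\C^{r}$ such
that
\[
x_{k-1}^{\#}=A'x_{k}+B'u_{k},\qquad C'x_{k}=0\qquad\text{for all }k.
\]
Its highest coefficient has $x_{k}=0$. Let $\mathcal{V}$ be the span of the
$x_{k}$, of dimension $v$. Then the span of the $(x_{k},u_{k})$ contains a
subspace $\mathcal{W}\subset\mathcal{V}\oplus\C^{r}$ of dimension $v+1$, and
\[
[A',B']\mathcal{W}\subset\sigma\mathcal{V},\qquad C'\mathcal{V}=0.
\]
These are $(v+1)(n-v)+rv$ independent linear conditions, and the pairs
$(\mathcal{V},\mathcal{W})$ form a family of dimension $v(n-v)+(v+1)(r-1)$. So
the systems with $\chi_{\Lambda}=0$ have codimension at least $n-r+1$. Letting
$\Lambda$ vary, we get codimension at least $n-mp+r^{2}-r+1\geq1$.
\hfill$\square$

\subsection*{A2: Proof of Theorem \ref{th2}}

We treat both items together. Let $(\mathbf{F},\mathcal{P},\delta)$ be either
$(\C,\mathcal{R},\Det)$ or $(\R,\R[z],\det)$. Fix integers
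$0\leq d_{1}\leq\cdots\leq d_{\mu}\leq d_{1}+1$ with sum $\eta$, and let
$M\in\mathcal{P}^{\mu\times(\mu-1)}$ have column degrees at most
$d_{2},\ldots,d_{\mu}$. For a row $h=[h_{1},\ldots,h_{\mu}]$ of degree at most
$\eta-d_{1}$, the conditions
\[
hM=0,\qquad h_{1}\text{ has constant coefficient }1,
\]
form a square linear system in $\mu(\eta-d_{1}+1)$ unknowns. We call $M$
\emph{good} if
\begin{enumerate}
\item[(a)] this system is nonsingular;
\item[(b)] for its solution $h=h(M)$, the map $a\mapsto ha$ sends the columns of
degree at most $d_{1}$ onto the polynomials of degree at most $\eta$;
\item[(c)] $\delta(M_{-})\neq0$, where $M_{-}$ is $M$ without its first row.
\end{enumerate}
Goodness is a real Zariski open condition. The matrix with columns
$z^{d_{i}}e_{i-1}-e_{i}$, $2\leq i\leq\mu$, is good. Indeed, the only solution
is $h=[1,z^{d_{2}},z^{d_{2}+d_{3}},\ldots,z^{\eta-d_{1}}]$, whose consecutive
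exponents differ by at most $d_{1}+1$, and $M_{-}$ is triangular with diagonal
entries $-1$.

\begin{lemma}
\label{lm2}Let $G=[g,G']$ be a matrix over $\mathcal{P}$ with column degrees at
most $d_{1},\ldots,d_{\mu}$. Suppose that the $d_{1}+1$ coefficient vectors of
$g$ are independent over $\mathbf{F}$, and that some constant matrix
$\Lambda_{0}$ with $\mu$ rows satisfies $\Lambda_{0}g=0$ with $\Lambda_{0}G'$
good. Then for each $f\in\mathcal{P}$ of degree at most $\eta$ there is a
constant $\Lambda$ such that $\delta(\Lambda G)$ is a nonzero constant multiple
of $\delta(f)$.
\end{lemma}

\noindent\textbf{Proof.} Let $M$ be good. Multiply $[a,M]$ on the left by the
identity matrix with its first row replaced by $h$. This gives
$\delta([a,M])=\rho\,\delta(ha)$, where $\rho=\delta(M_{-})/\delta(h_{1})\neq0$
does not depend on $a$. By (b) we may take $ha=1$, so $\rho$ is a polynomial. We
may also take $ha=z^{\eta}$. Since $\delta([a,M])$ has degree at most $\eta$, it
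follows that $\rho$ is constant.

The map $\Lambda\mapsto h(\Lambda G')\Lambda g$ is smooth near $\Lambda_{0}$ and
vanishes there. Its derivative
$\dot{\Lambda}\mapsto h(\Lambda_{0}G')\dot{\Lambda}g$ is onto. Hence it takes
the value $tf$ for small $t>0$. \hfill$\square$

\medskip

Now choose $\lfloor n/m\rfloor=d_{1}\leq\cdots\leq d_{m}\leq d_{1}+1$ with sum
$n$, and consider matrices $G\in\mathcal{R}^{(p+m)\times m}$ with columns
$g_{i}=\sum_{k\leq d_{i}}g_{ik}z^{k}$. For Item 1 we apply Lemma \ref{lm2} to
$G$. For Item 2 we apply it, with $\mu=2m$ and $\eta=2n$, to the real matrix of
$G\langle\lambda\rangle$, whose columns are
$\sum_{k}g_{ik}\lambda^{k}$ and $\jj\sum_{k}g_{ik}(-\lambda)^{k}$,
$1\leq i\leq m$. In Item 2 we may assume $m\leq p$, because the real adjoint of
a closed loop of $(A,B,C)$ is a closed loop of
$(A^{\mathrm{T}},C^{\mathrm{T}},B^{\mathrm{T}})$.

\emph{Step 1: one system.} Take $\Lambda_{0}=[0,I_{m}]$ for Item 1 and
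$\Lambda_{0}v=\operatorname{Re}(v_{1},\ldots,v_{2m})$ for Item 2. The kernel has
dimension $p$ over $\C$, respectively $2p$ over $\R$, and in both cases this is
at least $d_{1}+1$. Consider the real vector space of those $G$ with all
$g_{1k}\in\ker\Lambda_{0}$. On this space, $\Lambda_{0}G'$ runs through all
matrices with the prescribed degree bounds. Hence a generic member satisfies the
hypotheses of Lemma \ref{lm2}, and also has
$[g_{1d_{1}},\ldots,g_{md_{m}}]$ of rank $m$. Replacing $(G,\Lambda_{0})$ by
$(TG,\Lambda_{0}T^{-1})$ with $T$ complex and invertible, we make the latter
matrix equal to $[0,I_{m}]^{\mathrm{T}}$.

Let $X$ be block diagonal with blocks $[1,z,\ldots,z^{d_{i}-1}]^{\mathrm{T}}$,
and let $(A_{0},B)$ be the real pair of shift chains with
$(zI-A_{0})X=B\diag(z^{d_{i}})$. There are constant matrices $C$ and $L$ with
\begin{equation}
G=\begin{bmatrix}CX\\U\end{bmatrix},\qquad U=\diag(z^{d_{i}})-LX.
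\label{realize}
\end{equation}
Then $A=A_{0}+BL$ satisfies $(zI-A)X=BU$.

\emph{Step 2: generic systems.} For this system and $l\geq d_{1}$, the map
$(x,u)\mapsto(zI-A)x-Bu$ sends the pairs with $\deg x<l$ and $\deg u\leq l$ onto
the vectors $b$ of degree at most $l$. To see this, take $L=0$ by substituting
for $u$. A chain has length at most $l+1$, and its equations are
$x_{i+1}=zx_{i}-b_{i}$, followed by one that defines $u$. The requirements
$\deg x_{i+1}<l$ successively fix at most $l$ coefficients of $x_{1}$, so they
can be met. The map $\Lambda\mapsto\Lambda g$ is onto the columns of degree at
most $d_{1}$ as well.

Suppose that a real matrix $\Phi$ depends rationally on parameters, and that at
one point it has full row rank and $\Phi v_{0}=0$. Then
$(I-\Phi^{\mathrm{T}}(\Phi\Phi^{\mathrm{T}})^{-1}\Phi)v_{0}$ is a rational
kernel vector extending $v_{0}$. Hence first $(X,U)$ and then $\Lambda_{0}$
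extend to real rational functions of $\Sigma$, with the same degree bounds, such
that $(zI-A)X=BU$ and $\Lambda_{0}g=0$. The other hypotheses of Lemma \ref{lm2}
are Zariski open, so they hold for a generic system.

\emph{Step 3: the closed loop.} Formulas (\ref{pencil}) and (\ref{factor}) also
make sense for real-linear $\Lambda:\C^{p+m}\rightarrow\C^{m}\cong\R^{2m}$, if
the determinants are read as polynomials in $\lambda$. Then $\chi_{\Lambda}$ has
degree at most $2n$ in $\lambda$, and its coefficient of $\lambda^{2n}$ is
$\det_{\R}\Lambda_{u}$. By Lemma \ref{lm2}, $\Det(\Lambda G)$ can be made a
nonzero multiple of $1$, and also of $\lambda^{2n}$. By (\ref{factor}),
$\Det(zI-A)/\Det U$ is therefore a nonzero constant.

Thus $\chi_{\Lambda}$ can be made a nonzero multiple of the desired polynomial,
which has degree $2n$ in $\lambda$. Then $\Lambda_{u}$ is invertible, and
$u=-\Lambda_{u}^{-1}\Lambda_{y}y$ is the required feedback. \hfill$\square$

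\subsection*{A3: Proof of Theorem \ref{th3}}

Let $\mathcal{Q}$ be the bundle on $\Gr$ with fiber $\C^{p+m}/\ker\Lambda$, and
let $c_{i}$ be its Chern classes. We first show that
\begin{equation}
\int_{\Gr}(c_{1}^{2}-2c_{2})^{\nu}c_{1}^{\varepsilon}=\pm\omega(m,p)\neq0.
\label{number}
\end{equation}
The classes $c_{1}$ and $c_{1}^{2}-2c_{2}$ are the first two power sums of the
Chern roots. Among the Schur functions of degree $n$ in these roots, that of the
$m\times p$ rectangle has integral $1$ and the others vanish
\cite[Chapter 14]{fulton98}. By the Frobenius formula
\cite[I.7]{macdonald95}, the integral equals $\theta(2^{\nu}1^{\varepsilon})$,
where $\theta$ is the character of the symmetric group indexed by the rectangle.

Evaluating the Schur function of the rectangle at $(1,q,q^{2},\ldots)$
\cite[I.3, Example 2]{macdonald95} gives
\[
\frac{q^{b}}{\prod_{i\leq m,\,k\leq p}(1-q^{i+k-1})}
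=\sum_{\alpha\vdash n}\frac{\theta(\alpha)}{z_{\alpha}\prod_{l}(1-q^{\alpha_{l}})},
\]
where $b$ is an integer and $z_{\alpha}$ is the order of the centralizer of a
permutation of type $\alpha$. The left side has a pole of order $\nu$ at $q=-1$.
On the right only $\alpha=2^{\nu}1^{\varepsilon}$, for which
$z_{\alpha}=2^{\nu}\nu!$, reaches this order. Comparing leading terms gives
(\ref{number}). (This evaluation at $q=-1$ is known; compare
\cite{stembridge96}.)

By the Murnaghan--Nakayama rule, $\theta(2^{\nu}1^{\varepsilon})$ counts
standard domino tableaux, signed by the parity of the number of vertical
dominoes. This parity equals that of the number of cells in even rows, so all
signs agree. This justifies the description of (\ref{omega}).

The matrix $\Pi_{\Lambda}\langle\lambda\rangle$ defines a real bundle map
$\C^{n+m}\rightarrow\C^{n}\oplus\mathcal{Q}$ that is affine in $\lambda$. After
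complexification we may take $\lambda^{2}=\mu$ for any $\mu\in\C$. The map is
then an isomorphism over the open set
\[
O_{\mu}=\{\ker\Lambda:\chi_{\Lambda}(\mu)\neq0\}.
\]
Hence $c_{2}(\mathcal{Q}\oplus\overline{\mathcal{Q}})=2c_{2}-c_{1}^{2}$, which
is minus the first Pontryagin class, vanishes on $O_{\mu}$. If $\mu>0$, then
$\mathcal{Q}$ is stably trivial on $O_{\mu}$ as a real bundle, so the
Stiefel--Whitney class $w_{2}=c_{1}\bmod2$ vanishes there too. Recall that a
product of cohomology classes is zero if the factors vanish on the respective
members of an open cover.

By Lemma \ref{lm1}, the set of assignable polynomials is closed. For Item 1 we
may thus assume that $\gamma=(s-s_{0})^{\varepsilon}\gamma_{0}$, where $s_{0}>0$
and $\gamma_{0}$ has simple nonreal roots $\mu_{i},\mu_{i}^{\#}$,
$1\leq i\leq\nu$. Let $Z$ be the complement of $\bigcup O_{\mu_{i}}$ in $\Gr$.
On $Z$, the nonzero polynomial $\chi_{\Lambda}$ is divisible by $\gamma_{0}$. If
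$n$ is even, $Z$ is nonempty by (\ref{number}). At a point of $Z$,
$\chi_{\Lambda}$ is a nonzero multiple of $\gamma$, so $\Lambda_{u}$ is
invertible and $\chi_{K}=\gamma$.

If $n$ is odd, write $\chi_{\Lambda}=(as-b)\gamma_{0}$ on $Z$. Here
\[
a=|\det\Lambda_{u}|^{2}\geq0,\qquad
b=|\det\Pi_{\Lambda}\langle0\rangle|^{2}/\gamma_{0}(0)\geq0.
\]
If $\gamma$ is not assignable, $Z$ is the disjoint union of the compact sets
$\{as_{0}>b\}$ and $\{as_{0}<b\}$. Near the first, $\Lambda_{u}$ trivializes
$\mathcal{Q}$. Near the second, the complex-linear map
$\Pi_{\Lambda}\langle0\rangle$ trivializes $\C^{n}\oplus\mathcal{Q}$. So $c_{1}$
vanishes on a neighborhood of $Z$, which contradicts (\ref{number}).

For Item 2 we may assume that the roots of $\gamma$ are simple, and positive or
nonreal. If $\gamma$ is not assignable, the sets $O_{\mu}$, one for each
positive root and one for each conjugate pair, cover $\Gr$. Modulo two, $c_{1}$
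vanishes on the former and $c_{1}^{2}$ on the latter. Hence
$d(m,p)=\int_{\Gr}c_{1}^{n}$ is even. \hfill$\square$

\subsection*{A4: Proof of Theorem \ref{th1}}

Since $Q>0$, the cost $J(K)$ is finite exactly when $K$ is stabilizing. It is a
lower semicontinuous function of $KC$ and is at least
$\operatorname{tr}((KC)^{\mathrm{H}}RKC)$. So it attains its infimum, and Items
1 and 2 are equivalent. Item 3 implies Item 2. Item 4 implies Item 3 by Theorem
\ref{th2} if $n<mp$, and by Lemma \ref{lm1} and Theorem \ref{th3} if $n=mp$.

It remains to prove the last assertion, which shows that Item 2 implies Item 4.
Let $n>mp$. By (\ref{codim}), the systems for which a given $K$ is deadbeat have
codimension at least $n$. So a generic $\Sigma$ has no deadbeat gain, and it is
nondegenerate. If the assertion fails for $\Sigma$, rescaling gives
$t_{i}\rightarrow\infty$, systems $\Sigma_{i}\rightarrow\Sigma$ and gains
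$K_{i}$ such that all roots of $\chi_{K_{i}}$ have modulus less than
$t_{i}^{-2}$. By Lemma \ref{lm1}, the $K_{i}$ have a limit point. It is a
deadbeat gain of $\Sigma$, a contradiction. \hfill$\square$

\subsection*{A5: Proof of Item 1 of Theorem \ref{th4}}

We work on the open set of nondegenerate systems with $A$ invertible. The
deadbeat gains will be identified with the zeros of a section of a vector
bundle.

\emph{Step 1: the bundle.} For $w=(w_{0},\ldots,w_{n-1})\in(\C^{m})^{n}$, put
$\pi w=w_{0}$ and $Sw=(w_{1}^{\#},\ldots,w_{n-1}^{\#},0)$. Let $Y$ be the set of
chains of subspaces
\[
0=W_{0}\subset W_{1}\subset\cdots\subset W_{n}\subset(\C^{m})^{n},\qquad
\dim W_{i}=i,\quad SW_{i}\subset W_{i-1}.
\]
Given $W_{i-1}$, choosing $W_{i}$ means choosing a line in
$H_{i}=S^{-1}W_{i-1}/W_{i-1}$. Since $W_{i-1}\subset\ker S^{i-1}\subset\im S$
and $S$ is antilinear, there is an exact sequence of complex vector bundles
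\begin{equation}
0\rightarrow\ker S\rightarrow S^{-1}W_{i-1}\rightarrow\overline{W_{i-1}}
\rightarrow0. \label{exact}
\end{equation}
Thus $H_{i}$ has rank $m$, and $Y$ is an iterated projective bundle. It is a
closed oriented manifold of dimension $n(m-1)$. The dimension of $Y\times\Gr$ is
$nm$, which equals the rank of
$\mathcal{E}=\operatorname{Hom}(W_{n},\mathcal{Q})$.

Define $\Gamma=[\Gamma_{0},\ldots,\Gamma_{n-1}]$ by $\Gamma_{0}=-A^{-1}B$ and
$\Gamma_{k+1}=A^{-1}\Gamma_{k}^{\#}$. Then
\begin{equation}
\sigma\Gamma S=A\Gamma+B\pi. \label{gamma}
\end{equation}
Let $\phi_{\Sigma}$ be the section of $\mathcal{E}$ given by
$w\mapsto\Lambda_{y}C\Gamma w+\Lambda_{u}\pi w$, $w\in W_{n}$.

\emph{Step 2: its zeros.} For any $L$ with $F=A+BL\in\mathcal{N}$, define the
linear map $\Psi$ by $(\Psi x)_{k}=\sigma^{k}L(\sigma F)^{k}x$. Then
\begin{equation}
\pi\Psi=L,\qquad S\Psi=\Psi\sigma F,\qquad\Gamma\Psi=I_{n}. \label{psi}
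\end{equation}
For the last identity, (\ref{gamma}) shows that $D=\Gamma\Psi-I_{n}$ satisfies
$D=A^{-1}\sigma D\sigma F$, and iteration gives $D=0$. Taking $L=KC$, we see
that a deadbeat gain $K$ and a flag $(\mathcal{V}_{i})$ of $F$ give the zero
$W_{i}=\Psi\mathcal{V}_{i}$, $\Lambda=[-K,I_{m}]$ of $\phi_{\Sigma}$.

Conversely, consider a zero of $\phi_{\Sigma}$. If $0\neq w\in W_{n}$ and
$\Gamma w=0$, then by (\ref{gamma}) the vector
$\sum_{k}\lambda^{-k}(\Gamma S^{k}w,\pi S^{k}w)$ lies in the kernel of
$\Pi_{\Lambda}\langle\lambda\rangle$. It is nonzero for all but finitely many
real $\lambda$, which contradicts nondegeneracy. Hence
$\Gamma:W_{n}\rightarrow\C^{n}$ is bijective, and so
$\im(\Lambda_{y}C)\subset\im\Lambda_{u}$. By nondegeneracy
$[\Lambda_{y}C,\Lambda_{u}]$ has full row rank, so $\Lambda_{u}$ is invertible.

With the corresponding gain $K$, we have $\pi=KC\Gamma$ and
$\Gamma S=\sigma F\Gamma$ on $W_{n}$. Thus $K$ is deadbeat, $(\Gamma W_{i})$ is
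a flag of $F$, and $\Psi\Gamma$ is the identity on $W_{n}$. The zeros therefore
correspond bijectively to the pairs consisting of a deadbeat gain and a flag of
$F$.

\emph{Step 3: transversality.} Fix such a pair. For small
$\Delta\in\C^{m\times n}$, replace $A$ by $A-B\Delta$ and take $L=KC+\Delta$, so
that $F$ is unchanged. Evaluate the new section at $W_{i}=\Psi\mathcal{V}_{i}$
and $\Lambda=[-K,I_{m}]$. By (\ref{psi}) its value is $\Psi x\mapsto\Delta x$.
Hence $\phi$, as a function of the system and the point together, is transverse
to the zero section. By Sard's theorem, $\phi_{\Sigma}$ is transverse for
generic $\Sigma$.

For such $\Sigma$ there are finitely many zeros. Every line in $\ker F$ begins a
flag of $F$, so $\dim\ker F=1$, and then the flag
$\mathcal{V}_{i}=\ker(\sigma F)^{i}$ is unique. Each deadbeat gain thus
contributes exactly $\pm1$ to the Euler number of $\mathcal{E}$.

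\emph{Step 4: the Euler number.} Put $t_{i}=-c_{1}(W_{i}/W_{i-1})$. The Euler
class of $\mathcal{E}$ is $\prod_{i=1}^{n}\sum_{a}c_{a}t_{i}^{m-a}$. Integration
over the fiber of the projective bundle of $H_{i}$ sends $t_{i}^{m-1+a}$ to the
part of degree $a$ of $c(H_{i})^{-1}$. By (\ref{exact}),
\[
c(H_{i})^{-1}=\prod_{k<i}\frac{1-t_{k}}{1+t_{k}}.
\]
Integrate successively for $i=n,\ldots,1$, and write formally
$\zeta_{i}=1/t_{i}$ and $c(\zeta)=\sum c_{a}\zeta^{a}$. The integral of the
Euler class over $Y$ is then the coefficient of $\zeta_{1}\cdots\zeta_{n}$ in
\[
\prod_{i}c(\zeta_{i})\prod_{k<i}\frac{\zeta_{k}-\zeta_{i}}{\zeta_{k}+\zeta_{i}},
\]
where each fraction is expanded in powers of $\zeta_{i}/\zeta_{k}$. (This
coefficient is one of the $\widetilde{Q}$-polynomials of \cite{pr97}.)

For even $n$, Schur's identity \cite[III.8]{macdonald95} states that the second
product is the Pfaffian of the matrix with entries
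$(\zeta_{k}-\zeta_{i})/(\zeta_{k}+\zeta_{i})$. In each term of the Pfaffian the
coefficient factors over the pairs $k<i$. A pair contributes the coefficient of
$\zeta_{k}\zeta_{i}$ in
\[
c(\zeta_{k})c(\zeta_{i})\left(1-2\zeta_{i}/\zeta_{k}
+2\zeta_{i}^{2}/\zeta_{k}^{2}-\cdots\right),
\]
which is $c_{1}^{2}-2c_{2}$. The signs of the terms add up to the Pfaffian with
all upper entries equal to $1$, which is $1$. For odd $n$, append
$\zeta_{n+1}=0$. The pair containing $n+1$ then contributes $c_{1}$.

In both cases the integral over $Y$ is
$(c_{1}^{2}-2c_{2})^{\nu}c_{1}^{\varepsilon}$. By (\ref{number}), the Euler
number is $\pm\omega(m,p)$. \hfill$\square$

\subsection*{A6: Proof of Item 2 of Theorem \ref{th4}}

We use systems with a circle symmetry. For a generic one, the symmetry will fix
all deadbeat gains, and on the fixed gains the equations are complex algebraic.
We need two preliminary facts.

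The \emph{reachable subspace} of $(A,B)$ is the smallest $\sigma A$-invariant
subspace containing $\im\sigma B$.

\begin{lemma}
\label{lm3}If the reachable subspace has dimension $\rho$, then
$\{L:A+BL\in\mathcal{N}\}$ has codimension at least $\rho$.
\end{lemma}

\noindent\textbf{Proof.} By restriction we may assume $\rho=n$. By
(\ref{codim}), it suffices to show that $(T,L)\mapsto T^{\#}(A+BL)T^{-1}$ is a
submersion, and by equivariance we may take $T=I$. The derivative is
$(\dot{T},\dot{L})\mapsto\dot{T}^{\#}F-F\dot{T}+B\dot{L}$. If
$\operatorname{Re}\operatorname{tr}(Z\,\cdot)$ annihilates its image, then
$ZB=0$ and $ZF=F^{\#}Z^{\#}$. So $Z\sigma$ commutes with $\sigma F$ and vanishes
on $\im\sigma B$. Reachability gives $Z=0$. \hfill$\square$

\medskip

Let $\mathcal{O}$ be the open subset of $\mathcal{N}$ on which
$\operatorname{rank}F=n-1$. For $F\in\mathcal{O}$ there is a vector $v$ such
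that the vectors $(\sigma F)^{n-i}v$, $1\leq i\leq n$, form a basis. Hence
$\mathcal{O}$ is the orbit $\{T^{\#}F_{0}T^{-1}\}$ of the upper shift matrix
$F_{0}$, and it is a submanifold. Reading $\dot{T}^{\#}F_{0}-F_{0}\dot{T}$ along
each diagonal shows that the tangent space at $F_{0}$ is given by the $n$
equations
\begin{equation}
\tau_{k}(\dot{F})=\sum_{i=1}^{n-k}\sigma^{i}(\dot{F}_{i+k,i})=0,\qquad
0\leq k<n. \label{tangent}
\end{equation}

Call a deadbeat gain \emph{simple} if $F\in\mathcal{O}$ and $B\dot{K}C$ is
tangent to $\mathcal{O}$ at $F$ only for $\dot{K}=0$. Suppose that a
nondegenerate system has at most $\omega(m,p)$ deadbeat gains, all simple. By
the implicit function theorem and Lemma \ref{lm1}, all nearby systems have the
same number of deadbeat gains. By Item 1 this number is $\omega(m,p)$. It thus
suffices to find one such system.

\emph{Step 1: a model system.} Let $G^{0}$ have entries
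$\binom{p}{k-l}z^{k-l}$, $1\leq k\leq p+m$, $1\leq l\leq m$. Let
$\Sigma^{0}=(A^{0},B^{0},C^{0})$ be its real realization (\ref{realize}), with
all $d_{l}=p$. Give the weight $a+l$ to the state coordinate that corresponds to
the entry $z^{a}$ in column $l$ of $X$. Then $A^{0}$ lowers weights by one,
column $i$ of $B^{0}$ is supported on weight $p+i-1$, and row $k$ of $C^{0}$ is
supported on weight $k$. Since $\Det U=\Det(zI-A^{0})=(-s)^{n}$, identity
(\ref{factor}) gives $\chi_{\Lambda}=\pm\Det(\Lambda G^{0})$.

We have $G^{0}\diag(z^{l})=\diag(z^{k})V$ with $V_{kl}=\binom{p}{k-l}$. Every
$m\times m$ minor of $V$ is nonzero. Otherwise a nonzero multiple of
$(1+t)^{p}$ would have at most $p$ terms, which a Vandermonde determinant
excludes. Put $\Lambda$ in row echelon form, with pivots in columns
$k_{1}<\cdots<k_{m}$, and extract $z^{k_{i}}$ from row $i$ of
$\Lambda\diag(z^{k})V$. The remaining factor has an invertible constant term.
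So $\chi_{\Lambda}$ vanishes at $s=0$ to order exactly $\sum(k_{i}-i)$. Hence
$\Sigma^{0}$ is nondegenerate, and its only deadbeat gain is $K=0$.

\emph{Step 2: graded systems.} Split $\C^{n}=E_{1}\oplus E_{2}$ into the
coordinates of odd and of even weight. The dimensions are
$n_{1}=\nu+\varepsilon$ and $n_{2}=\nu$. Group the inputs by the parity of
$p+i-1$ and the outputs by the parity of $k$. Then $\Sigma^{0}$ lies in the
vector space $\mathcal{S}_{\mathrm{g}}$ of systems of the form
\[
A=\begin{bmatrix}0&A_{12}\\A_{21}&0\end{bmatrix},\qquad
B=\diag(B_{1},B_{2}),\qquad C=\diag(C_{1},C_{2}).
\]
Write $K=K'+K''$, where $K'$ consists of the off-diagonal blocks $K_{12},K_{21}$
and $K''=\diag(K_{11},K_{22})$. The part $K'$ contains the $\nu$ entries $(i,k)$
with $p+i-k$ even, and $K''$ contains the other $\nu+\varepsilon$ entries. If
$\varepsilon=1$, the block $K_{11}$ is not empty, since it contains the entry
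$(1,1)$. In Steps 3 and 4, genericity refers to $\mathcal{S}_{\mathrm{g}}$.

A nilpotent antilinear map that exchanges two summands has a \emph{graded} flag,
obtained by interleaving flags of the two summands. If the summands have
dimensions $l_{1}$ and $l_{2}$, such flags form a family of dimension
$\binom{l_{1}}{2}+\binom{l_{2}}{2}$, and each imposes $l_{1}l_{2}$ conditions.
So among the exchanging maps, the nilpotent ones have codimension at least
\begin{equation}
\tfrac{1}{2}\left(l_{1}+l_{2}-(l_{1}-l_{2})^{2}\right). \label{graded}
\end{equation}

\emph{Step 3: generically, every deadbeat gain has $K''=0$.} Fix $K$ with
$K''\neq0$, and let $r_{a}=\operatorname{rank}K_{aa}$. We claim that the systems
for which $K$ is deadbeat have codimension at least $n$ if $r_{1}\geq1$, and at
least $n-\varepsilon$ otherwise.

Rank factorizations of the $K_{aa}$ give $F=\hat{A}+\hat{B}\hat{C}$. Here
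$\hat{A}=A+BK'C$ is off-diagonal, and $\hat{B},\hat{C}$ are block diagonal with
inner dimensions $r_{1},r_{2}$. The map
$\Sigma\mapsto(\hat{A},\hat{B},\hat{C})$ is a submersion. The codimension is
unchanged if we let $\hat{C}$ be arbitrary, because its off-diagonal blocks can
be absorbed in $\hat{A}$.

The reachable subspace of $(\hat{A},\hat{B})$ is a sum of subspaces of $E_{1}$
and $E_{2}$, of codimensions $l_{1}$ and $l_{2}$, say. Put $l=l_{1}+l_{2}$ and
$\kappa=l_{1}-l_{2}$. Such subspaces form a family of dimension
$l_{1}(n_{1}-l_{1})+l_{2}(n_{2}-l_{2})$. Invariance imposes
$l_{2}(n_{1}-l_{1})+l_{1}(n_{2}-l_{2})$ conditions on $\hat{A}$, and containing
$\im\sigma\hat{B}$ imposes $r_{1}l_{1}+r_{2}l_{2}$ conditions on $\hat{B}$. If
$F\in\mathcal{N}$, then $\sigma\hat{A}$ is also nilpotent on the quotient, to
which (\ref{graded}) applies. Altogether, the relevant pairs
$(\hat{A},\hat{B})$ have codimension at least
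\[
\frac{l+\kappa^{2}}{2}-\varepsilon\kappa+r_{1}l_{1}+r_{2}l_{2}\geq
\begin{cases}
l+\frac{1}{2}\kappa(\kappa+1-2\varepsilon)\geq l,&r_{1}\geq1,\\[2pt]
l+\frac{1}{2}\kappa(\kappa-1-2\varepsilon)\geq l-\varepsilon,&r_{2}\geq1.
\end{cases}
\]
By Lemma \ref{lm3}, the condition on $\hat{C}$ adds at least $n-l$. This proves
the claim.

The gains with $r_{1}=0$ have dimension at most $n-\varepsilon$. Hence the set
of pairs $(\Sigma,K)$ with $K$ deadbeat and $K''\neq0$ has dimension at most
$\dim\mathcal{S}_{\mathrm{g}}$. Now take
$T=\diag(\mathrm{e}^{\jj\vartheta}I_{n_{1}},\mathrm{e}^{-\jj\vartheta}I_{n_{2}})$.
The map $F\mapsto T^{\#}FT^{-1}$ preserves $\mathcal{N}$, fixes the off-diagonal
blocks, and multiplies the diagonal blocks by $\mathrm{e}^{\mp2\jj\vartheta}$.
So every deadbeat gain with $K''\neq0$ lies on a circle of deadbeat gains of the
same system. The projection of the set of pairs to $\mathcal{S}_{\mathrm{g}}$
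therefore has positive codimension.

\emph{Step 4: generically, every deadbeat gain $K=K'$ is simple.} By
(\ref{graded}), $\mathcal{N}$ has codimension at least $\nu$ among the
off-diagonal matrices. For $\mathcal{N}\setminus\mathcal{O}$ the bound improves
to $\nu+1$. Indeed, if two consecutive steps of a graded flag are taken in the
same summand, the subspace between them can vary in a projective line. If the
steps alternate, $\operatorname{rank}F<n-1$ forces one of the free superdiagonal
entries to vanish. Since $K'$ has only $\nu$ entries, generically
$F\in\mathcal{O}$ for every deadbeat $K'$.

For off-diagonal $F\in\mathcal{O}$ we can choose $v$ in $E_{1}$ or $E_{2}$. In
the resulting basis, $F=F_{0}$ and the two summands occupy the odd and the even
positions, in some order. The equations (\ref{tangent}) with odd $k$ then
involve only $B\dot{K}'C$, and those with even $k$ only $B\dot{K}''C$. So the
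two parts can be treated separately.

The off-diagonal matrices in $\mathcal{O}$ are the fixed points of the above
action at $\vartheta=\pi/2$. They therefore form a manifold, whose tangent space
is cut out from the off-diagonal matrices by the $\nu$ equations with odd $k$.
The map $(\Sigma,K')\mapsto F$ is a submersion onto the off-diagonal matrices.
By Sard's theorem, $K'\mapsto F$ is generically transverse to this manifold. As
$K'$ has $\nu$ entries, no $\dot{K}'\neq0$ gives a tangent vector.

Next fix $F$ and $\dot{K}''$ with $\dot{K}_{aa}\neq0$. After linear changes of
the inputs and outputs of group $a$, we have $B\dot{K}''C=bg+D$. Here $b$ is a
free column and $g$ is a free row, both supported on the positions of $E_{a}$,
and $D$ does not depend on them. Let $\rho$ be the position of the last nonzero
entry of $b$, with $\rho=0$ if $b=0$. Each position $i>\rho$ of $E_{a}$ gives
the condition $b_{i}=0$. For each position $i\leq\rho$ of $E_{a}$, the equation
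$\tau_{\rho-i}=0$ determines $g_{i}$ from the earlier entries of $g$. Thus
tangency has codimension at least $n_{a}$ in $(B,C)$.

The $\dot{K}''$ with $\dot{K}_{11}\neq0$ have dimension at most $n_{1}$, and the
others have dimension at most $n_{2}$. Use $(F,B,C,K')$ as coordinates for
$(\Sigma,K')$, and recall that $F$ is confined to codimension $\nu$ while $K'$
has dimension $\nu$. It follows that the triples $(\Sigma,K',\dot{K}'')$ with
$F\in\mathcal{O}$, $\dot{K}''\neq0$ and $B\dot{K}''C$ tangent have dimension at
most $\dim\mathcal{S}_{\mathrm{g}}$. This set is invariant under positive
scaling of $\dot{K}''$, so its projection to $\mathcal{S}_{\mathrm{g}}$ has
positive codimension.

\emph{Step 5: the count.} A gain $K'$ is deadbeat if and only if
\[
\det\left(sI_{\nu}-(A_{21}+B_{2}K_{21}C_{1})^{\#}(A_{12}+B_{1}K_{12}C_{2})\right)
=s^{\nu}.
\]
These are $\nu$ complex polynomial equations in the $\nu$ entries of $K_{12}$
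and $K_{21}^{\#}$. For $\Sigma^{0}$ they are weighted homogeneous of degrees
$2,4,\ldots,2\nu$, where the entry $(i,k)$ has weight $p+i-k$. To see this, let
$T_{t}$ be diagonal with entries $t^{\text{weight}}$, $t>0$. The map
$F\mapsto tT_{t}FT_{t}^{-1}$ fixes $A^{0}$ and multiplies the entry $(i,k)$ of
the gain by $t^{p+i-k}$.

By Step 1, the origin is the only solution for $\Sigma^{0}$. The multiplicity of
an isolated zero of a weighted homogeneous map is the product of the degrees
divided by the product of the weights, and it bounds the number of nearby zeros
of every small perturbation \cite[Chapters 5 and 12]{agv85}. By (\ref{omega}),
this multiplicity is $\omega(m,p)$.

Finally, choose $\Sigma\in\mathcal{S}_{\mathrm{g}}$ close to $\Sigma^{0}$ and
generic in the sense of Steps 3 and 4. By Lemma \ref{lm1}, it is nondegenerate
and all its deadbeat gains are close to zero. So it has at most $\omega(m,p)$
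deadbeat gains, and all of them are simple. \hfill$\square$

\end{document}
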